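\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\GM}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}

\title[Inverting parametric random functions]{Inverting parametric random functions:
how many sites make the true tree the most probable answer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Sz\'ekely call a random function invertible if some rule returns the
generating object more often than any other single object. We ask how many
samples this takes in the presence of nuisance parameters. In Section~\ref{three}
we find the exact number for the general Markov model on $r$ states. For trees
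of every size it is $2r+1$; it drops to $2r$ if the transition matrices have
positive entries, and to $r+1$ if they have positive determinants. In
Section~\ref{four} we show that no number of sites suffices for the general
time-reversible model with gamma-distributed rates. For the symmetric two-state
model with a known shape parameter, on nine or more leaves, some number suffices
if and only if the shape is rational.
\end{abstract}

\maketitle

\section{Review of random functions and their inverses}

We use the setting of Steel and Sz\'ekely \cite{SS}, and begin with the
definitions that we need.

Let $A$ and $U$ be finite sets. A {\em parametric random function} $\Xi$
provides a $U$-valued random variable $\xi_{(a,\theta)}$ for each $a\in A$ and
each $\theta$ in a parameter set $\Theta(a)$. Let $S_a\subset\RR^U$ be the set
of distributions of these variables as $\theta$ ranges over $\Theta(a)$. A
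{\em rule on $k$ samples} is a random function $\Gamma:U^k\to A$, independent of
$\Xi$. Write $R_b(p)$ for the probability that $\Gamma$ returns $b$ from $k$
independent samples with distribution $p$. We call $\Gamma$ an {\em inverse} if
\begin{equation}\label{inverse}
R_a(p)>R_b(p)\qquad\text{for all }a\ne b\text{ and all }p\in S_a.
\end{equation}
It is {\em fair} if (\ref{inverse}) holds with $\ge$, and {\em blind} if its
output is uniform on $A$ for every $p\in\bigcup_aS_a$. The {\em inversion number}
$\kappa(\Xi)$ is the least $k\ge1$ for which an inverse exists, or $\infty$ if
there is none.

Condition (\ref{inverse}) is introduced in \cite{SS} for the non-parametric case,
where each $S_a$ is a point. Proposition 2.1 of that paper shows that
$\kappa=1$ as soon as the points are distinct. Its Section 3.2 gives a parametric
example in which maximum likelihood estimation (MLE) satisfies (\ref{inverse})
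although the sets $S_a$ touch.

The sets also touch in phylogeny reconstruction, which motivated the theory.
Here $A$ is the set of unrooted binary trees with leaves
$[n]=\{1,\dots,n\}$, where $n\ge4$, and $U=[r]^n$, where $r\ge2$. Samples are
called {\em sites}, and we write $\kappa_n$ for the inversion number. An inverse
is a method that no choice of edge lengths can bias towards a wrong tree. Biases
of this kind, such as long branch attraction at finite sequence length, are well
documented for standard methods \cite{Liu,Susko}. This suggests two questions.
\begin{itemize}
\item[Q1] What is $\kappa_n$ for the general Markov model?
\item[Q2] Is $\kappa_n$ finite for every standard model in which the tree is
identifiable, that is, in which the sets $S_a$ are disjoint?
\end{itemize}

In Section~\ref{two} we reduce the construction of inverses to four leaves, where
we obtain them from the Cauchy--Schwarz inequality. With few sites the true tree
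leads by very little, so we also show how to make its probability tend to $1$
while keeping (\ref{inverse}).

In Section~\ref{three} we answer Q1. The value is $r+1$, $2r$ or $2r+1$,
according to which transition matrices are allowed, and it does not depend on
$n$. For DNA evolving in continuous time, with an arbitrary rate matrix on each
edge, five sites are necessary and sufficient. On four leaves, MLE is not an
inverse for any number of sites.

In Section~\ref{four} we answer Q2 in the negative. Under the general
time-reversible model with gamma-distributed rates, every fair rule is blind.
For the symmetric two-state model the answer depends on the arithmetic of the
shape parameter $\alpha$. For example, $\kappa_4$ is finite exactly when
$3/\alpha$ or $4/\alpha$ is an integer.

Several earlier works are close to ours. McCormack \cite{McC} identifies the
least sample size of an unbiased multinomial test with the least degree of a
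separating polynomial, and finds a rationality condition for log-linear
hypotheses. Our Proposition~\ref{criterion} is the analogue of his criterion for
several hypotheses, and its condition (iii) is elicitation from several
observations in the sense of \cite{CFMW}. The case $k=1$ corresponds to the
linear tests of \cite{Lake,SV}. The expected scores behind our upper bound $r+1$
are Markov invariants. For $r=4$ and $r=2$, invariants of this degree and sign
pattern are known as squangles \cite{HJS,SJ,STHJ}, so for those $r$, in
continuous time, that upper bound is implicit in the literature. The device of
multiplying two determinants formed from disjoint samples is taken from Kong
\cite{Kong20}, who has also shown that $2r$ samples are needed for unbiased
estimation of a dependence measure obeying the data processing inequality
\cite{Kong26}. An inverse need obey no such inequality, and our lower bounds
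require a different argument. To our knowledge, the exact values in
Theorem~\ref{main}, and Theorems~\ref{gamma} and~\ref{rational}, are new.

\section{Invertibility in the parametric setting}\label{two}

\begin{proposition}\label{criterion}
For a parametric random function $\Xi$ and $k\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\kappa(\Xi)\le k$.
\item[(ii)] There are real polynomials $g_a$ on $\RR^U$, of degree at most $k$,
such that $g_a>g_b$ on $S_a$ whenever $b\ne a$.
\item[(iii)] There are {\em scores} $s_a:U^k\to\RR$ such that
$\EE[s_a]>\EE[s_b]$ whenever $b\ne a$ and the samples come from a member of $S_a$.
\end{itemize}
\end{proposition}

\begin{proof}
For a rule on $j$ samples, each $R_a$ is a homogeneous polynomial of degree $j$,
so (i) implies (ii). The monomial $p_{u_1}\cdots p_{u_j}$ is the probability
that the first $j$ samples are $u_1,\dots,u_j$, so (ii) implies (iii). Given
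scores with average $\bar s$, return $a$ with probability
$1/|A|+\epsilon(s_a-\bar s)$, where $\epsilon>0$ is small. This rule is an
inverse.
\end{proof}

All of our lower bounds start from a consequence of continuity: for a fair rule,
\begin{equation}\label{tie}
R_a=R_b\quad\text{on }\overline{S_a}\cap\overline{S_b}.
\end{equation}

\subsection{From quartets to trees}

In each model of this paper, if a distribution comes from a tree $T$, then its
marginal on a set $Y$ of leaves comes from the induced tree $T|Y$ under the same
model. A binary tree is determined by its quartets, the trees $T|Y$ with $|Y|=4$
(see \cite{SemS}).

\begin{lemma}\label{quartets}
$\kappa_n\le\kappa_4$.
\end{lemma}

\begin{proof}
Take scores for four leaves, and score each tree by the sum of the scores of its
quartets. The true tree maximizes the expectation of every summand, and any other
tree does strictly worse in at least one.
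\end{proof}

Let $M$ be an $r\times r$ stochastic matrix. We say that $D:[r]^k\to\RR^d$ has
{\em multiplier} $\lambda$ under $M$ if
$$\sum_{y\in[r]^k}M_{x_1y_1}\cdots M_{x_ky_k}\,D(y)=\lambda D(x)
\qquad\text{for all }x\in[r]^k.$$
Generate $k$ sites by a Markov process on a quartet, and let $D_v$ be the value
of $D$ on the sequence at the vertex $v$. Define
\begin{equation}\label{score}
s_{12|34}=\langle D_1,D_2\rangle\langle D_3,D_4\rangle,
\end{equation}
and define $s_{13|24}$ and $s_{14|23}$ likewise.

\begin{lemma}\label{CS}
Let the true tree be $12|34$, with interior vertices $v$ and $w$. Suppose that
$D$ has a positive multiplier under the matrix of each pendant edge, and that
$D_v$ and $D_w$ are linearly independent with positive probability. Then
$\EE[s_{12|34}]>\EE[s_{13|24}]=\EE[s_{14|23}]$.
\end{lemma}

\begin{proof}
Let $v$ be adjacent to leaves $1$ and $2$, and let $\lambda_1,\dots,\lambda_4$ be
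the multipliers. Given the sequences at $v$ and $w$, the vectors $D_1,\dots,D_4$
are independent, with means $\lambda_1D_v$, $\lambda_2D_v$, $\lambda_3D_w$,
$\lambda_4D_w$. Each score is linear in each $D_i$. For either wrong quartet $q$
we therefore have
$$\EE[s_{12|34}-s_q]=\lambda_1\lambda_2\lambda_3\lambda_4\,
\EE\bigl[|D_v|^2|D_w|^2-\langle D_v,D_w\rangle^2\bigr],$$
which is positive by the Cauchy--Schwarz inequality.
\end{proof}

As a first example, take the CFN model used in \cite{SS}. The states are $\pm1$,
the root is uniform, and the edge $e$ changes the sign with probability
$p(e)\in(0,\frac12)$. Lemma~\ref{CS} applies to $D(x_1,x_2)=(x_1,x_2)$, with
multiplier $1-2p(e)$; this recovers the quadratic inequalities of \cite{CF}. One
site is not enough. Indeed, the mean of the product of the states in a set $I$
of leaves is $0$ on every tree if $|I|$ is odd. If $|I|$ is even, it is
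$\prod_{i\in I}(1-2p(e_i))$ on the star with edges $e_1,\dots,e_n$. These
functions are linearly independent, so by (\ref{tie}) a fair rule on one site is
blind. Thus $\kappa_n=2$ for all $n$.

\subsection{Explicit bounds}

An inverse can be made accurate by the voting argument of \cite{SS}.

\begin{proposition}
Suppose that four leaves have an inverse on $k_0$ sites. For each $m\ge1$ there
is an inverse for $n$ leaves, on $mk_0\binom n4$ sites, whose error probability
is at most $2\binom n4e^{-m\eta^2/2}$. Here $\eta>0$ is the least difference
between the two sides of (\ref{inverse}) for the four-leaf inverse, over the
four-leaf marginals of the true distribution. The rule does not depend on $\eta$.
\end{proposition}

\begin{proof}
Give each $4$-set $Y$ its own $m$ blocks of $k_0$ sites. Apply the inverse to
each block, and let $q_Y$ be the most frequent output, breaking ties uniformly.
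Let $q$ be the true quartet and $q'$ a wrong one. A list of outputs in which $q'$
outnumbers $q$ is at most as probable as the list with $q$ and $q'$ exchanged,
and strictly less probable if it is constant. Hence $\PP[q_Y=q]>\PP[q_Y=q']$.
Also $\PP[q_Y=q']\le e^{-m\eta^2/2}$, by Hoeffding's inequality.

Return the tree with quartets $q_Y$ if there is one, and otherwise a uniformly
random tree. The probability of returning $T'$ is $\prod_Y\PP[q_Y=T'|Y]$ plus a
term that does not depend on $T'$, so it is strictly largest at the true tree.
The error bound is a union bound.
\end{proof}

\section{The general Markov model}\label{three}

Root the tree at an interior vertex, whose state has a strictly positive
distribution on $[r]$. Each edge $e$ passes the state on through a stochastic
matrix $M_e$. We make the usual assumption \cite{Steel} that $0<|\det M_e|<1$;
equivalently, $M_e$ is neither singular nor a permutation matrix. Call this model
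$\GM$. Let $\GM_{\rm pos}$ be the submodel in which every $M_e$ has positive
entries, and $\GM_{\det}$ the submodel in which every $M_e$ has positive
determinant.

Reversing an edge transposes its matrix and multiplies it by positive diagonal
matrices. Suppressing a vertex of degree two multiplies two matrices. Both
operations preserve each of the three classes. So the choice of root is
immaterial, and Lemma~\ref{quartets} applies.

\begin{theorem}\label{main}
For all $r\ge2$ and $n\ge4$,
$$\kappa_n(\GM_{\det})=r+1,\qquad\kappa_n(\GM_{\rm pos})=2r,\qquad
\kappa_n(\GM)=2r+1.$$
\end{theorem}

The proof occupies the next two subsections.

\subsection{Construction of the inverses}

Let $e_1,\dots,e_r$ be the standard basis of $\RR^r$. For $x\in[r]^k$ and a set
$I=\{i_1<\dots<i_r\}$ of sites, put
$$\varepsilon_I(x)=\det(e_{x_{i_1}},\dots,e_{x_{i_r}}).$$
This is $\pm1$ if the sites in $I$ show all $r$ states, and $0$ otherwise. For
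$m\in\{1,2\}$ and $k\ge mr$, let $D^{(m)}(x)$ be the vector with entries
$\varepsilon_{I_1}(x)\cdots\varepsilon_{I_m}(x)$, indexed by the $m$-tuples of
disjoint $r$-sets of sites. A sequence $x$ partitions the sites according to
their states.

\begin{lemma}\label{dets}
\mbox{}
\begin{itemize}
\item[(i)] $D^{(m)}$ has multiplier $(\det M)^m$ under every stochastic matrix $M$.
\item[(ii)] Suppose that every state occurs at least $m$ times in each of $x$ and
$y$, and that $x$ and $y$ give different partitions. Then $D^{(m)}(x)$ and
$D^{(m)}(y)$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Part (i).} If $y$ is obtained by passing $x$ through $M$, the vectors
$e_{y_i}$ are independent, with means $M^Te_{x_i}$. Each entry of $D^{(m)}(y)$ is
multilinear in $mr$ of these vectors. Taking the expectation therefore multiplies
each of its $m$ determinants by $\det M$.

{\em Part (ii).} Both vectors are non-zero. Two sites have different states in
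$x$ exactly when both belong to $I_1$ for some non-zero entry of $D^{(m)}(x)$.
So the support of the vector determines the partition, and the two supports
differ.
\end{proof}

We apply Lemmas~\ref{CS} and~\ref{quartets} to $D^{(m)}$, with
$$(m,k)=(1,r+1)\text{ for }\GM_{\det},\qquad(2,2r)\text{ for }\GM_{\rm pos},
\qquad(2,2r+1)\text{ for }\GM.$$
The multipliers are positive in each case. It remains to find $x$ and $y$, as in
Lemma~\ref{dets}(ii), that occur with positive probability at the two ends of the
interior edge. Let $M$ be the matrix of that edge.

For $\GM_{\rm pos}$ every pair of sequences can occur, and we use any two
different pairings of the $2r$ sites. In the other two cases $k=mr+1$. As $M$ is
non-singular, there is a permutation $\sigma$ with $M_{a\sigma(a)}>0$ for all
$a$. As $M$ is not a permutation matrix, $M_{bc}>0$ for some $b$ and some
$c\ne\sigma(b)$. Take $m$ sites with $(x_i,y_i)=(a,\sigma(a))$ for each $a$, and
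one site with $(x_i,y_i)=(b,c)$. The last site joins different groups in $x$ and
in $y$. This proves the three upper bounds.

\subsection{Proof that fewer sites do not suffice}

We first note that $\kappa_4\le\kappa_n$. If $n>4$, attach to leaf $4$ of a
quartet a fixed rooted binary tree with leaves $4,\dots,n$, whose matrices have
positive entries and positive determinants. The distribution on the enlarged tree
is a fixed linear image of that on the quartet. So polynomials as in
Proposition~\ref{criterion}(ii) pull back to four leaves, with no increase in
degree.

Now take an inverse on $k$ sites for $n=4$, and put $g=R_{12|34}-R_{13|24}$. This
is a non-zero homogeneous polynomial of degree $k$ on $(\RR^r)^{\otimes4}$. Let
$G$ be the symmetric $k$-linear form with $G(p,\dots,p)=g(p)$. For an $r\times r$
matrix $J$ and vectors $x_a,x'_a,y_a,y'_a\in\RR^r$, $a\in[r]$, put
$$z_{ab}=x_a\otimes x'_a\otimes y_b\otimes y'_b,\qquad
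p=\sum_{a,b}J_{ab}z_{ab}.$$
The distributions on $12|34$ have this form: $J$ is the joint distribution at the
interior vertices, and the vectors are the rows of the four pendant matrices. We
need not normalize the vectors or $J$, since doing so only rescales the rows and
columns of $J$, and $p$ itself, by positive factors.

Suppose that $J$ is diagonal with positive diagonal, and that the pendant
matrices have positive entries and determinants. Then $p$ is a multiple of a star
distribution in $\overline{S_{12|34}}\cap\overline{S_{13|24}}$, and so $g(p)=0$
by (\ref{tie}). This polynomial identity holds on an open set, hence for all
diagonal $J$ and all vectors. Comparing coefficients in the $J_{aa}$ gives
\begin{equation}\label{secant}
\begin{gathered}
G(w_1,\dots,w_k)=0\quad\text{whenever the $w_i$ are decomposable tensors}\\
\text{of which at most $r$ are distinct.}
\end{gathered}
\end{equation}
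Decomposable tensors span the space and $G\ne0$, so $k\ge r+1$. (This is the
standard lower bound on the degree of equations of a secant variety; see
\cite{LM}.) The case of $\GM_{\det}$ is complete.

From now on the model is $\GM_{\rm pos}$ or $\GM$. If $J$ and the pendant
matrices are positive and non-singular, then $g(p)>0$. By continuity,
\begin{equation}\label{nonneg}
g(p)\ge0\quad\text{whenever $J$ and all the vectors are non-negative.}
\end{equation}
Expand
$$g(p)=\sum_N\frac{k!}{\prod N_{ab}!}\,G_N\prod_{a,b}J_{ab}^{N_{ab}}.$$
Here $N$ runs over the $r\times r$ matrices of non-negative integers with sum
$k$, and $G_N$ is the value of $G$ on a list with $N_{ab}$ copies of $z_{ab}$.
Each $G_N$ is a polynomial in the vectors. Let $\cN$ be the non-empty set of
those $N$ for which it is not the zero polynomial. By a {\em vertex} we mean a
vertex of the convex hull of $\cN$.

To {\em merge} row $a$ of $N$ into another row $c$ is to add row $a$ to row $c$
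and then replace row $a$ by zero. The effect on $G_N$ is the substitution
$x_a=x_c$, $x'_a=x'_c$. Columns are merged in the same way.

\begin{lemma}\label{merge}
\mbox{}
\begin{itemize}
\item[(i)] Every member of $\cN$ has at least $r+1$ non-zero entries.
\item[(ii)] If merging turns $N$ into a member of $\cN$, then $N\in\cN$.
\item[(iii)] If $N$ is a vertex, then merging a row of sum $1$ into another row,
or a column of sum $1$ into another column, or one of each, gives a member of
$\cN$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{secant}). Part (ii) holds because a substitution
cannot make the zero polynomial non-zero.

For (iii), choose real weights $W_{ab}$ such that $N$ is the only maximizer of
$\sum W_{ab}N_{ab}$ on $\cN$. Put $J_{ab}=t^{W_{ab}}$ in (\ref{nonneg}) and let
$t\to\infty$. This shows that $G_N\ge0$ on non-negative vectors. Now $G_N$ is
linear in each of the two or four vectors that the merge replaces. Fix all the
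other vectors at strictly positive values for which the resulting multilinear
form is not zero. The coefficients of this form are its values at standard basis
vectors, so they are non-negative. The form is therefore positive at all strictly
positive arguments, including those that the merge prescribes.
\end{proof}

{\em The bound $k\ge2r$.} Let $\tau$ be the largest trace of a member of $\cN$.
Suppose that $N\in\cN$ has a zero row $a$. For any $c\ne a$, moving the whole
entry $N_{ca}$ to position $(a,a)$ gives a member of $\cN$, by
Lemma~\ref{merge}(ii). Hence
\begin{equation}\label{trace}
\operatorname{tr}N+N_{ca}\le\tau.
\end{equation}
If column $a$ is also zero, we may instead move any non-zero off-diagonal entry
to $(a,a)$, again by (ii); such an entry exists by (i). In either case, a member
of $\cN$ with a zero row has trace less than $\tau$.

Choose a vertex $N$ of trace $\tau$. It has no zero row. Suppose that row $a$ has
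sum $1$, with its non-zero entry in column $b$. We apply Lemma~\ref{merge}(iii)
in three cases.
\begin{itemize}
\item If $b\ne a$, merge row $a$ into row $b$. The result has trace $\tau+1$.
\item If $b=a$ and $N_{ca}>0$ for some $c\ne a$, merge row $a$ into row $c$. The
result has trace $\tau-1$, a zero row $a$, and an entry at least $2$ in position
$(c,a)$. This violates (\ref{trace}).
\item If $b=a$ and column $a$ has sum $1$, merge row and column $a$ into row and
column $c$, for any $c\ne a$. The result has trace $\tau$ and a zero row.
\end{itemize}
All three cases are impossible. So every row of $N$ has sum at least $2$, and
$k\ge2r$.

{\em The bound $k\ge2r+1$ for $\GM$.} Let $E$ consist of the diagonal positions
and the position $(1,2)$. A non-negative $J$ with support $E$ is allowed in
$\GM$, so $g(p)>0$ for such $J$ and suitable vectors. Hence some members of $\cN$
are supported in $E$. They minimize the sum of the entries outside $E$, so one
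of them, $N$, is a vertex. By Lemma~\ref{merge}(i), its support is all of $E$.

If $N_{11}=1$, merge column $1$ into column $2$. If $N_{22}=1$, merge row $2$
into row $1$. If $N_{aa}=1$ for some $a\ge3$, merge row and column $a$ into row
and column $1$. In each case Lemma~\ref{merge}(iii) gives a member of $\cN$ with
only $r$ non-zero entries, contrary to (i). So all diagonal entries are at least
$2$, and $k\ge2r+N_{12}\ge2r+1$. This completes the proof of
Theorem~\ref{main}.\qed

\medskip
\noindent{\bf Remarks}
\begin{itemize}
\item The continuous-time model, in which $M_e=\exp(Q_e)$ for arbitrary non-zero
rate matrices $Q_e$, also has $\kappa_n=r+1$. It is contained in $\GM_{\det}$.
The lower bound applies because these exponentials approach the identity and
include an open set of stochastic matrices.
\item For $m=1$ and $k=r+1$ the scores are easy to evaluate. The vector
$D^{(1)}(x)$ is zero unless $x$ shows every state. It then has exactly two
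non-zero entries, obtained by omitting either of the two sites that share a
state.
\end{itemize}

\subsection{Example to show that MLE is never an inverse}

Let $n=4$, in any of the three models. Let MLE return a tree for which the
supremum of the likelihood is largest, breaking ties uniformly. For $k\le r$ it
is not an inverse, by Theorem~\ref{main}. We show that for $k\ge r+1$ it is not
even fair. The example is a limiting case of the short branch attraction studied
in \cite{Liu}.

Let $p^*$ be a star distribution with identity matrices at leaves $1$ and $2$,
and matrices with positive entries and determinants at leaves $3$ and $4$. It
lies in all three sets $\overline{S_T}$. Its support is the set of patterns in
which leaves $1$ and $2$ agree. Given $p$ from any tree, overwrite the state of
leaf $2$ by that of leaf $1$. The new distribution lies in
$\overline{S_{12|34}}$, and it gives each of these patterns at least as much
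probability as $p$ does. So on data from $p^*$, the tree $12|34$ is always among
the maximizers.

With positive probability the observed patterns are exactly $1122$ and $aaaa$,
$a\in[r]$. The empirical distribution is the unique maximizer of the likelihood
among all distributions, and in this case it lies in $\overline{S_{12|34}}$.
Written as an $r^2\times r^2$ matrix along either of the other two splits, it has
rank $r+1$. A distribution from the tree with that split has rank at most $r$.
So $12|34$ is then the only maximizer. It follows that
$R_{12|34}>R_{13|24}$ at $p^*$, and hence at nearby points of $S_{13|24}$.

\section{Gamma-distributed rates across sites}\label{four}

Let $Q$ be an irreducible reversible rate matrix on $[r]$, with stationary
distribution $\pi$. Let its eigenvalues be $-\lambda_0,\dots,-\lambda_{r-1}$,
where $\lambda_0=0$, and let $\phi_0=1,\phi_1,\dots,\phi_{r-1}$ be corresponding
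eigenfunctions, orthonormal with respect to $\pi$. Each edge has a length
$t_e>0$. Each site independently draws a rate $\rho$, starts from $\pi$, and uses
the matrices $\exp(\rho t_eQ)$. The rate has a gamma distribution of shape
$\alpha>0$. We absorb its scale into the lengths, so that
$\EE[e^{-\rho t}]=(1+t)^{-\alpha}$.

Unless stated otherwise, $Q$ and $\alpha$ are known, and the lengths are the only
parameters. Let $X_i$ be the state at leaf $i$. For two leaves at distance $d$,
the mean of $\phi_1(X_i)\phi_1(X_{i'})$ is $(1+\lambda_1d)^{-\alpha}$. So the
distances, and with them the tree, are identifiable.

If $Q$ has a repeated eigenvalue, as in the Jukes--Cantor and Kimura
two-parameter models for DNA, then $\kappa_n=1$. To see this, condition on $\rho$
and apply Lemma~\ref{CS} to $D=(\phi,\psi)$, where $\phi$ and $\psi$ are
independent eigenfunctions for that eigenvalue. This is the phenomenon of
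\cite{Lake,SV}. For a typical $Q$ the situation is very different.

For $j\in\{0,\dots,r-1\}^n$, put
$$c_j=\EE\Bigl[\prod_i\phi_{j_i}(X_i)\Bigr],\qquad
C_j=\sum_a\pi_a\prod_i\phi_{j_i}(a).$$
The $c_j$ form a system of linear coordinates on $\RR^U$. On the star with
lengths $t_1,\dots,t_n$,
\begin{equation}\label{star}
c_j=C_j\Bigl(1+\sum_i\lambda_{j_i}t_i\Bigr)^{-\alpha}.
\end{equation}
Call $Q$ {\em regular} if its eigenvalues are distinct and $c_j$ vanishes on
every tree whenever $C_j=0$.

\begin{lemma}\label{regular}
The CFN rate matrix is regular. So is every Kimura three-parameter matrix with
distinct eigenvalues, and so is almost every reversible rate matrix.
\end{lemma}

\begin{proof}
In the first two cases the $\phi_h$ are the characters of the group of states.
If $C_j=0$, then $\prod_i\phi_{j_i}$ is a non-trivial character, and $c_j=0$ by
translation invariance.

In general, let $m$ be the number of non-zero $j_i$. If $m\le2$, then $c_j$ is a
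multiple of $C_j$ on every tree, by stationarity and reversibility. Suppose that
$m\ge3$. The matrix $O_{ah}=\sqrt{\pi_a}\,\phi_h(a)$ is orthogonal, its column $0$
is positive, and after a change of sign it has determinant $1$. Such matrices
form a connected analytic manifold of dimension $\binom r2$, on which
$$C_j=\sum_aO_{a0}^{2-m}\prod_{i:\,j_i\ne0}O_{aj_i}$$
is analytic. This function is unbounded: let $O_{10}\to0$ while the other entries
of row $1$ and column $0$ stay away from zero. So its zero set is null. Finally,
$Q$ is a smooth function of $(O,\lambda_1,\dots,\lambda_{r-1})$, and the
reversible rate matrices also have dimension $\binom r2+r-1$. Hence those with a
repeated eigenvalue, or with $C_j=0$ for some $j$ with $m\ge3$, form a null set.
\end{proof}

\begin{lemma}\label{monodromy}
Let $L_1,\dots,L_N$ be distinct non-zero linear forms in $t=(t_1,\dots,t_n)$,
with non-negative coefficients. Put $z_h(t)=(1+L_h(t))^{-\alpha}$, using
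principal values, and $\omega=e^{2\pi i\alpha}$. If a polynomial $F$ satisfies
$F(z_1(t),\dots,z_N(t))=0$ for all $t\in(0,\infty)^n$, then
$$F\bigl(\omega^{m_1}z_1(t),\dots,\omega^{m_N}z_N(t)\bigr)=0$$
for all integers $m_h$ and all complex $t$ whose entries have positive real part.
\end{lemma}

\begin{proof}
Fix a positive $t$ at which the $L_h(t)$ are distinct. The function
$s\mapsto F(z_1(st),\dots,z_N(st))$ vanishes for $s>0$. So do all its analytic
continuations in the plane punctured at the points $-1/L_h(t)$. Continue it from
$s=1$ along a loop with winding number $-m_h$ about the $h$th point. This
multiplies $z_h$ by $\omega^{m_h}$. The identity thus holds on a non-empty open
set of real $t$, and it extends to complex $t$ by analyticity.
\end{proof}

\begin{theorem}\label{gamma}
Let $Q$ be regular and $n\ge4$. If none of $\alpha,2\alpha,\dots,k\alpha$ is an
integer, then every fair rule on $k$ sites is blind. In particular,
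$\kappa_n=\infty$ if $\alpha$ is irrational, and otherwise $\kappa_n$ is at least
the denominator of $\alpha$.
\end{theorem}

\begin{proof}
Every $S_T$ lies in the affine space on which $c_{(0,\dots,0)}=1$ and $c_j=0$
whenever $C_j=0$. The remaining ratios $c_j/C_j$ are coordinates on this space.
For a fair rule and any two trees, $R_T-R_{T'}$ is a polynomial $F$ of degree at
most $k$ in these coordinates. A star is a limit of both trees, so $F$ vanishes
at the points (\ref{star}), by (\ref{tie}). The forms $\sum_i\lambda_{j_i}t_i$
are distinct because the eigenvalues are, so Lemma~\ref{monodromy} applies. The
numbers $1,\omega,\dots,\omega^k$ are distinct. Hence $F$ vanishes on a product
of sets of size $k+1$, and so $F=0$.
\end{proof}

\begin{corollary}
In the model where $Q$ and $\alpha$ are also unknown parameters, every fair rule,
on any number of sites, is blind.
\end{corollary}

\begin{proof}
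The output is uniform whenever $Q$ is regular and $\alpha$ is irrational. Such
pairs are dense, and the output probabilities are continuous in the parameters.
\end{proof}

For $r=4$ this is the GTR$+\Gamma$ model, which is identifiable \cite{AAR}.
Nevertheless, at each sequence length, any method that is not blind returns some
wrong tree strictly more often than the true one, for some choice of parameters.

\subsection{Rational shape parameters in the CFN model}

The condition of irrationality in Theorem~\ref{gamma} cannot be removed.

\begin{theorem}\label{rational}
Let $Q$ be the CFN rate matrix, and let $\alpha=\mu/\nu$ in lowest terms.
\begin{itemize}
\item[(i)] If $\mu\le4$ or $n\ge9$, then $\kappa_n<\infty$.
\item[(ii)] If $\mu\ge5$, then $\kappa_4=\infty$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{gamma}, this decides invertibility for every real
$\alpha>0$ when $n=4$ or $n\ge9$.

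Take the states to be $\pm1$, and $\lambda_1=1$. The sets $I$ of leaves of even
size form a group under symmetric difference. Its characters are the functions
$I\mapsto(-1)^{|I\cap Z|}$, one for each bipartition $Z|Z'$ of the leaves, where
one side may be empty. Let $\chi_e$ be the character of the split at the edge
$e$. The product of the states in $I$ is the product of the sign changes on the
edges with $\chi_e(I)=-1$. So its mean is
\begin{equation}\label{u}
c_I=u(I)^{-\alpha},\qquad\text{where}\quad
u(I)=1+\tfrac12\sum_et_e\bigl(1-\chi_e(I)\bigr).
\end{equation}
The definition of $u$ also makes sense for complex lengths.

\begin{lemma}\label{norm}
Suppose that there are no two distinct trees, $T$ with positive lengths and $T'$
with complex lengths, whose functions $u$ and $u'$ satisfy $u(I)^\mu=u'(I)^\mu$
for all even $I$. Then $\kappa_n<\infty$.
\end{lemma}

\begin{proof}
Fix $T'$. Its functions $u'$ form a complex affine space, which is the common
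zero set of some real affine functions $\ell_1,\dots,\ell_h$. Consider
$$\prod_\zeta\bigl(w_1\ell_1(\zeta u)+\dots+w_h\ell_h(\zeta u)\bigr),$$
where the $w_i$ are indeterminates and $\zeta$ runs over all vectors of $\mu$th
roots of unity, acting coordinatewise. The coefficients of the monomials in $w$
are real polynomials in $u$, invariant under every $\zeta$. They are therefore
polynomials in the quantities $u(I)^\mu=c_I^{-\nu}$. They vanish simultaneously
exactly when some $\zeta u$ lies in the affine space. This happens on all of
$S_{T'}$ and, by hypothesis, at no point of any other $S_T$.

Multiply these coefficients by a power of $\prod_Ic_I$ to clear denominators, and
let $g_{T'}$ be minus the sum of their squares. Then $g_T=0>g_{T'}$ on $S_T$ for
$T'\ne T$, and Proposition~\ref{criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rational}]
For (i), suppose that $T$ and $T'$ are a pair of the kind excluded in
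Lemma~\ref{norm}. Relabel the leaves so that $T$ has the quartet $13|24$ and $T'$
has the quartet $12|34$. We derive a contradiction.

{\em Part (i), $\mu\le4$.} Put $x=u(12)$, $y=u(34)$ and $w=u(1234)$. As the
lengths on $T$ are positive,
$$x,y,w>1,\qquad x+y>w+1,\qquad|x-y|<w-1.$$
On $T'$ we have $u'(12)+u'(34)=1+u'(1234)$. Hence
\begin{equation}\label{roots}
\zeta_1x+\zeta_2y=1+\zeta_3w
\end{equation}
for some $\mu$th roots of unity $\zeta_i$. A complex number has only one
expression as a non-negative combination of the three cube roots of unity in
which some coefficient is zero. So for $\mu=3$ we get $x+y=1+w$, which is false.

Otherwise the $\zeta_i$ lie in $\{\pm1,\pm i\}$. If $\zeta_3=\pm i$, then exactly
one of $\zeta_1,\zeta_2$ is real, and the real parts in (\ref{roots}) force $x=1$
or $y=1$. If $\zeta_3=\pm1$, then the right side is real and non-zero, so
$\zeta_1$ and $\zeta_2$ are both real. The left side then has modulus $x+y$ or
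$|x-y|$, and neither of these is $w\pm1$.

{\em Part (i), $n\ge9$.} Here we use only that $u^2=|u'|^2$. Let $Y$ be a set of
six leaves. The edges of $T|Y$ that split $Y$ into odd parts form three disjoint
paths, which pair up the leaves. Call this pairing $P$. The tree $T|Y$ has at
least two cherries, and each is a pair of $P$. Define $P'$ from $T'|Y$ in the
same way. We claim that $P=P'$.

Suppose that some pair of $P$ is not in $P'$. Of the four bipartitions of $Y$
that separate all three pairs of $P'$, two keep this pair together. Both have
three leaves on each side, so at most one of them is a split of $T|Y$. Choose one
that is not, and let $\chi$ be its character. It keeps a second pair of $P$
together on the other side, and one of these two pairs is a cherry of $T|Y$. So
$\chi$ is the product of the characters of two edges of $T|Y$: the edge leading
to that cherry, and a pendant edge.

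Restrict $u$ and $u'$ to the even subsets of $Y$, where they have the form
(\ref{u}) for the induced trees, and expand $u^2$ and $|u'|^2$ in characters.
Since $\chi$ is neither trivial nor an edge character of $T|Y$, its coefficient
in $u^2$ is
$$\tfrac14\sum_{(e,f):\ \chi_e\chi_f=\chi}t_et_f>0.$$
Every character in $|u'|^2$ is a product of at most two edge characters of
$T'|Y$. The three paths of $P'$ are disjoint, so such a product is $-1$ on at
most two pairs of $P'$. But $\chi$ is $-1$ on all three, so it does not occur in
$|u'|^2$. This proves the claim.

Now add a single leaf $l>4$ to $\{1,2,3,4\}$. In the tree induced by $T$, at
least one of $13$ and $24$ remains a cherry. In the tree induced by $T'$, at
least one of $12$ and $34$ does. Label $l$ by one surviving cherry from each.
There are four labels and at least five leaves $l$, so two leaves $l,l'$ have the
same label. For $Y=\{1,2,3,4,l,l'\}$, the pairing $P$ then contains $13$ or $24$,
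while $P'$ contains $12$ or $34$. Hence $P\ne P'$, contrary to the claim.

{\em Part (ii).} Let $\vartheta=2\pi/\mu$, so that $0<\vartheta<\pi/2$. Consider
the star with complex lengths
$$t_1=1+3i\tan\vartheta,\qquad t_2=1-3i\tan\vartheta,\qquad t_3=t_4=1.$$
Its function $u'$ has $u'(12)=u'(34)=3$ and $u'(1234)=5$, and takes the values
$3e^{\pm i\vartheta}\sec\vartheta$ on the other four pairs. The tree $12|34$ with
pendant lengths $1$ and interior length $3\sec\vartheta-3>0$ has $u=|u'|$. So
each $u(I)^{-\alpha}$ is $u'(I)^{-\alpha}$ multiplied by $1$ or by
$e^{\pm2\pi i/\nu}$. These factors are powers of $\omega$, which is a primitive
$\nu$th root of unity.

For a fair rule, write $R_{12|34}-R_{13|24}$ as a polynomial in the seven $c_I$
with $I$ even and non-empty. It vanishes on all stars with positive lengths, by
(\ref{tie}). By Lemma~\ref{monodromy}, it also vanishes at the point of
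$S_{12|34}$ just described. So the rule is not an inverse.
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item In contrast to Theorem~\ref{main}, further leaves can help: for $\alpha=5$
we have $\kappa_4=\infty$ but $\kappa_9<\infty$. We do not know whether
$\kappa_n$ is finite when $\mu\ge5$ and $5\le n\le8$.
\item For the reversible model with unknown $Q$ and no variation of rates,
Theorem~\ref{main} gives $\kappa_n\le r+1$. We do not know whether this is sharp.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AAR} E. S. Allman, C. An\'e and J. A. Rhodes, Identifiability of a
Markovian model of molecular evolution with gamma-distributed rates,
{\em Adv. Appl. Probab.} {\bf 40} (2008) 229--249.

\bibitem{CFMW} S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner,
Multi-observation elicitation, {\em Proc. Conference on Learning Theory}, 2017.

\bibitem{CF} J. A. Cavender and J. Felsenstein, Invariants of phylogenies in a
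simple case with discrete states, {\em J. Classification} {\bf 4} (1987) 57--71.

\bibitem{HJS} B. R. Holland, P. D. Jarvis and J. G. Sumner, Low-parameter
phylogenetic estimation under the general Markov model, arXiv:1204.4762.

\bibitem{Kong20} Y. Kong, Dominantly truthful multi-task peer prediction with a
constant number of tasks, {\em Proc. ACM--SIAM Symposium on Discrete Algorithms},
2020.

\bibitem{Kong26} Y. Kong, Limits of finite-sample dependence measures under data
processing inequality, arXiv:2606.14225.

\bibitem{Lake} J. A. Lake, A rate-independent technique for analysis of nucleic
acid sequences: evolutionary parsimony, {\em Mol. Biol. Evol.} {\bf 4} (1987)
167--191.

\bibitem{LM} J. M. Landsberg and L. Manivel, On the ideals of secant varieties of
Segre varieties, {\em Found. Comput. Math.} {\bf 4} (2004) 397--422.

\bibitem{Liu} L. Liu et al., Short branch attraction in phylogenomic inference
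under the multispecies coalescent, {\em Front. Ecol. Evol.} {\bf 11} (2023).

\bibitem{McC} A. McCormack, On the existence of unbiased hypothesis tests: an
algebraic approach, arXiv:2506.08259.

\bibitem{SemS} C. Semple and M. Steel, {\em Phylogenetics}, Oxford Univ. Press,
2003.

\bibitem{Steel} M. Steel, Recovering a tree from the leaf colourations it
generates under a Markov model, {\em Appl. Math. Lett.} {\bf 7} (1994) 19--23.

\bibitem{SS} M. A. Steel and L. A. Sz\'ekely, Inverting random functions III:
discrete MLE revisited, arXiv preprint, August 2006.

\bibitem{SV} D. \v{S}tefankovi\v{c} and E. Vigoda, Phylogeny of mixture models:
robustness of maximum likelihood and non-identifiable distributions,
{\em J. Comput. Biol.} {\bf 14} (2007) 156--189.

\bibitem{SJ} J. G. Sumner and P. D. Jarvis, Markov invariants and the isotropy
subgroup of a quartet tree, arXiv:0809.3070.

\bibitem{STHJ} J. G. Sumner, A. Taylor, B. R. Holland and P. D. Jarvis,
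Developing a statistically powerful measure for quartet tree inference using
phylogenetic identities and Markov invariants, arXiv:1608.04761.

\bibitem{Susko} E. Susko, Bayesian long branch attraction bias and corrections,
{\em Syst. Biol.} {\bf 64} (2015) 243--255.

\end{thebibliography}
\end{document}
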